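# Admissible φ-divergences extend to the semidefinite cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main proximal distances that are not Bregman are the φ-divergences $\sum_i y_i^r\varphi(x_i/y_i)$, $r\in\{1,2\}$, on the positive orthant. For $C^2$ kernels with $\varphi''(1)>0$ and infinite slope at zero, we prove that every such divergence having an induced proximal distance has a continuous, orthogonally invariant extension to positive definite matrices with the same property. Several standard matrix formulas fail, and for some smooth kernels no such extension is differentiable or convex in its second variable. For a second extension, which is continuously differentiable, we determine exactly which $C^{r+1}$ kernels yield an induced distance. In particular, we obtain a closed-form logarithmic-quadratic distance for semidefinite programming whose induced distance is Euclidean, and a counterpart on every pointed hyperbolicity cone.

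## 1 Introduction

Let $C$ be an open convex subset of a Euclidean space, and let $f$ be a proper, closed and convex function. To solve

$$f_*=\inf_{x\in\overline C}f(x),\tag{1}$$

the *Interior Proximal Algorithm* (IPA) of Auslender and Teboulle [3] starts from $x^0\in C$ and computes

$$x^{k+1}\in\operatorname{Argmin}\{\lambda_kf(x)+d(x,x^k)\mid x\in\overline C\},\qquad\lambda_k>0,\tag{2}$$

where the *proximal distance* $d$ keeps the iterates in $C$. Their convergence theory applies when $d$ has an *induced proximal distance*. This is a function $H\ge0$ that vanishes on the diagonal and satisfies

$$\forall x,y,z\in C,\quad\langle z-x,\nabla_1d(x,y)\rangle\le H(z,y)-H(z,x).\tag{3}$$

Alvarez, Correa and Maréchal [1] proved, under regularity assumptions, that $H$ is always a Bregman distance and is determined by the Hessian of $d$ on the diagonal. The distance $d$ itself need not be Bregman. On the positive orthant, the standard examples are the φ-divergences

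$$d_\varphi(x,y)=\sum_{i=1}^ny_i^r\,\varphi(x_i/y_i),\qquad r\in\{1,2\}.\tag{4}$$

The order $r=1$ gives the entropy-like methods [13, 21]. The order $r=2$ [4, 5] includes the logarithmic-quadratic kernel

$$\varphi(t)=\frac{1-\mu}2(t-1)^2+\mu(t-1-\log t),\qquad0<\mu\le\tfrac12,\tag{5}$$

for which $H$ is Euclidean although $d$ is a barrier.

By [1], the local metric of a regular $d$ with an induced distance must be the Hessian of a function. This is automatic for separable distances, but it is a real restriction for their matrix versions. We therefore ask: *which φ-divergences can be extended to the cone of positive definite matrices without losing their induced proximal distance?*

For the $C^2$ kernels of Definition 2.2, we prove that all those having an induced distance can be extended, continuously and with no loss in the constants. Differentiability in the second variable cannot always be kept. We then study a second extension, which is $C^1$ in both variables. For $\varphi\in C^{r+1}$, it inherits an induced distance from $d_\varphi$ exactly when $(t-1)(\varphi''(1)-t\varphi''(t))\ge0$ for all $t>0$ if $r=1$, and exactly when $\varphi'$ is concave if $r=2$. For the kernel (5) this extension is

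$$\hat d(X,Y)=\frac{1-\mu}2\|X-Y\|^2+\mu\Big[\operatorname{tr}(Y^2\log Y+XY-Y^2)-\sum_{i,j}Y_{ij}^2\,\ell(x_i,x_j)\Big].\tag{6}$$

Here $x_i$ are the eigenvalues of $X$, $Y_{ij}$ are the entries of $Y$ in a corresponding orthonormal eigenbasis, and $\ell(a,b)=\int_0^1\log(sa+(1-s)b)\,ds$. The induced distance of (6) is $\frac12\|X-Y\|^2$. Consequently, under the usual assumptions, the whole sequence (2) converges to a solution.

The semidefinite distances used in [3, 8] are Bregman; see [17] for constructions on symmetric cones. For Bregman distances, the classical proof that the iterates converge needs a boundary condition which fails for the matrix entropy [8] and is essentially confined to polyhedral domains [19]. The closest non-Bregman result that we know is that of Miao and Chen [18], who proved that the squared Bures distance is a proximal distance. We show that it has no induced distance on matrices of order at least two. For $r=1$, our second extension is the quantum $f$-divergence of Hirche and Tomamichel [12]. To our knowledge, inequality (3) has not been studied for these divergences, and no semidefinite extension of (5) satisfying (3) was known.

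Section 2 gives necessary conditions on an extension and rules out several standard formulas. Section 3 proves the general extension theorem and shows that its continuity cannot be improved to differentiability. Section 4 treats the second extension, formula (6), hyperbolicity cones and the convergence of IPA.

## 2 Induced proximal distances on the semidefinite cone

We first recall the terminology of [3].

**Definition 2.1** *A function $d$ with values in $[0,+\infty]$ is a **proximal distance** with respect to $C$ if, for each $y\in C$:*

1. *$d(\cdot,y)$ is proper, lower semicontinuous (lsc), convex, level bounded, and $C^1$ on $C$;*
2. *$\operatorname{dom}d(\cdot,y)\subset\overline C$ and $\operatorname{dom}\partial d(\cdot,y)\subset C$;*
3. *$d(y,y)=0$.*

*We write $(d,H)\in\mathcal F(C)$ if, in addition, $H:C\times C\to[0,+\infty)$ vanishes on the diagonal and satisfies (3).*

When $d$ is given only on $C\times C$, we extend $d(\cdot,y)$ by $+\infty$ and take its lsc hull. We write $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. On a cone, inequality (3) splits into two conditions.

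**Lemma 2.1** *Let $K$ be an open convex cone, let $h$ be strictly convex and $C^1$ on $K$, and let $H=D_h$ and $\kappa\in[0,1]$. Let $d=H-e$, where $e(\cdot,y)$ is $C^1$ on $K$ and $e(y,y)=0$ for all $y\in K$.*

*(a) The inequality*

$$\langle z-x,\nabla_1d(x,y)\rangle\le H(z,y)-H(z,x)-(1-\kappa)H(x,y)\tag{7}$$

*holds for all $x,y,z\in K$ if and only if, for all $x,y,z\in K$,*

$$\langle z,\nabla_1e(x,y)\rangle\ge0\quad\text{and}\quad\langle x,\nabla_1e(x,y)\rangle\le\kappa H(x,y).\tag{8}$$

*(b) Suppose that (8) holds, that each $d(\cdot,y)$ is convex, and that $\|\nabla_1d(x,y)\|\to\infty$ whenever $x$ tends to a boundary point of $K$. Then $(d,H)\in\mathcal F(K)$.*

**Proof.** The three point identity [7] gives

$$H(z,y)-H(z,x)-\langle z-x,\nabla_1d(x,y)\rangle=H(x,y)+\langle z-x,\nabla_1e(x,y)\rangle.\tag{9}$$

Thus (7) reads $\langle x-z,\nabla_1e(x,y)\rangle\le\kappa H(x,y)$, which follows from (8). For the converse, replace $z$ by $tz$ and let $t\to\infty$ and $t\to0$.

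For (b), taking $z=y$ in (7) gives $\langle x-y,\nabla_1d(x,y)\rangle\ge H(y,x)>0$ for $x\ne y$. So $d(\cdot,y)$ increases strictly along rays from $y$. Its lsc hull is therefore nonnegative and has the unique minimizer $y$, hence is level bounded [20, Corollary 8.7.1]. It is also essentially smooth, so its subdifferential is empty outside $K$ [20, Theorem 26.1]. □

From now on, $n\ge2$ and $C$ is the cone of positive definite matrices in the space $\mathbb S^n$ of real symmetric matrices. We use the inner product $\langle X,Y\rangle=\operatorname{tr}XY$ and its norm. Recall that $X\mapsto\operatorname{tr}g(X)$ is (strictly) convex when $g$ is, and has gradient $g'(X)$ when $g$ is $C^1$ near the spectrum of $X$.

Fix $r\in\{1,2\}$, and put $\varphi_1(t)=t\log t-t+1$ and $\varphi_2(t)=\frac12(t-1)^2$. The Bregman distances of $\operatorname{tr}\varphi_r(X)$ are

$$H_1(X,Y)=\operatorname{tr}(X\log X-X\log Y-X+Y),\qquad H_2(X,Y)=\tfrac12\|X-Y\|^2.$$

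On diagonal matrices, $H_r$ equals $\sum_iy_i^r\varphi_r(x_i/y_i)$.

**Definition 2.2** *A **kernel** is a convex $C^2$ function $\varphi$ on $(0,\infty)$ with $\varphi(1)=\varphi'(1)=0$ and $\lim_{t\downarrow0}\varphi'(t)=-\infty$, normalized by $\varphi''(1)=1$. We set*

$$\Psi=\varphi_r-\varphi,\qquad\psi=\Psi'.$$

*For $\kappa\in[0,1]$, the kernel is **$\kappa$-admissible** if*

$$\forall t>0,\quad0\le t\psi(t)\le\kappa\varphi_r(t).\tag{10}$$

*It is **admissible** if it is $1$-admissible.*

**Remark 2.1** Admissibility means $1-1/t\le\varphi'(t)\le\log t$ for $r=1$, and $\frac12(t-1/t)\le\varphi'(t)\le t-1$ for $r=2$. These are the inequalities behind the theory on the orthant [3, 5, 21]. For the kernel (5), with $r=2$, we have $t\psi(t)=\mu(t-1)^2$, so it is $2\mu$-admissible.

**Definition 2.3** *A function $d:C\times C\to\mathbb R$ is an **extension** of $d_\varphi$ if $d(\operatorname{Diag}x,\operatorname{Diag}y)=d_\varphi(x,y)$ for all positive vectors $x,y$, and $d(UXU^T,UYU^T)=d(X,Y)$ for all orthogonal $U$.*

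The next theorem is the counterpart for extensions of [1, Theorems 2.1 and 3.2]. Orthogonal invariance replaces the regularity assumed there.

**Theorem 2.1** *Let $\varphi$ be a kernel and $d$ an extension of $d_\varphi$ with $(d,H)\in\mathcal F(C)$. Then:*

1. *$H=H_r$, and $e=H_r-d$ satisfies $\nabla_1e\succeq0$ on $C\times C$;*
2. *$\varphi$ is admissible;*
3. *for each $Y\in C$, $d(X,Y)=H_r(X,Y)+O(\|X-Y\|^3)$ as $X\to Y$.*

**Proof.** Let $X=\operatorname{Diag}x$ and $Y=\operatorname{Diag}y$. The matrix $\nabla_1e(X,Y)$ is invariant under conjugation by every $\operatorname{Diag}(\pm1,\dots,\pm1)$, so it is diagonal. Hence

$$\nabla_1e(X,Y)=\operatorname{Diag}\big(y_i^{r-1}\psi(x_i/y_i)\big).\tag{11}$$

Fix any $Z\in C$ and set $u=H(Z,\cdot)-H_r(Z,\cdot)$. Inequality (3) for $H$ and identity (9) for $H_r$ give

$$u(Y)-u(X)\ge\langle X-Z,\nabla_1e(X,Y)\rangle-H_r(X,Y).$$

The same inequality holds with $X$ and $Y$ exchanged. Since $\psi(1)=\psi'(1)=0$, we obtain $u(X)-u(Y)=o(\|X-Y\|)$ as $X\to Y$ through diagonal matrices. So $u$ is constant on the positive diagonal matrices.

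This argument works in every orthonormal basis. The resulting sets of matrices cover $C$ and all contain $I$. Therefore $u\equiv u(Z)=0$, that is, $H=H_r$. Lemma 2.1 now gives (8) with $\kappa=1$, which proves item 1. Item 2 follows from (8) and (11) at $(X,Y)=(tI,I)$.

Finally, for any $X,Y\in C$, the matrix $G=\nabla_1e(X,Y)\succeq0$ satisfies

$$\lambda_{\min}(X)\|G\|\le\langle X,G\rangle\le H_r(X,Y).$$

Thus $G=O(\|X-Y\|^2)$ as $X\to Y$, and item 3 follows by integration. □

This excludes the most familiar candidates.

**Corollary 2.1** *None of the following extensions is a proximal distance with an induced proximal distance.*

*(a) $\operatorname{tr}\big[Y^r\varphi(Y^{-1/2}XY^{-1/2})\big]$, for any kernel $\varphi$ and $r\in\{1,2\}$.*

*(b) The Hellinger and Bures extensions for $\varphi(t)=2(\sqrt t-1)^2$ and $r=1$:*

$$2\|X^{1/2}-Y^{1/2}\|^2\quad\text{and}\quad2\operatorname{tr}\big[X+Y-2(Y^{1/2}XY^{1/2})^{1/2}\big].$$

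*(c) $\frac{1-\mu}2\|X-Y\|^2+\mu\operatorname{tr}(Y^2\log Y-Y^2\log X+XY-Y^2)$, for the kernel (5) and $r=2$.*

**Proof.** Let $Y=\operatorname{Diag}(1,b,1,\dots,1)$ with $0<b<1$. Obtain $X$ from $Y$ by putting $\varepsilon$ in the entries $(1,2)$ and $(2,1)$, and set $\Lambda=\log b/(b-1)$. As $\varepsilon\to0$, we have $\varepsilon^{-2}H_1(X,Y)\to\Lambda$, while $\varepsilon^{-2}H_2(X,Y)=1$. For the four functions in the statement, a second-order expansion shows that $\varepsilon^{-2}d(X,Y)$ tends, respectively, to

$$\frac{1+b^r}{2b},\qquad\frac4{(1+\sqrt b)^2},\qquad\frac2{1+b},\qquad1-2\mu+\mu(1+b)\Lambda.$$

Since $\Lambda\sim\log(1/b)$ as $b\to0$, item 3 of Theorem 2.1 fails in each case for small $b$. □

## 3 Continuous extensions

The formula in Corollary 2.1(a) can be repaired by compressing $Y^{-1/2}XY^{-1/2}$ to the spectral subspaces of $Y$.

Given $X,Y\in C$, choose an orthonormal basis in which $Y=\operatorname{Diag}y$ with $y_1\ge\dots\ge y_n$, and put $y_{n+1}=0$. Let $Q_k(X)$ be the leading $k\times k$ block of $Y^{-1/2}XY^{-1/2}$. For a continuous function $g$ on $(0,\infty)$, define

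$$L_g(X,Y)=\sum_{k=1}^nw_k\operatorname{tr}g(Q_k(X)),\qquad w_k=y_k^r-y_{k+1}^r.\tag{12}$$

If $w_k\ne0$, the span of the first $k$ basis vectors is determined by $Y$. Hence $L_g$ does not depend on the choice of basis.

**Theorem 3.1** *For a kernel $\varphi$ and $r\in\{1,2\}$, the following assertions are equivalent.*

*(a) $\varphi$ is admissible.*

*(b) $d_\varphi$ has an induced proximal distance on the positive orthant.*

*(c) Some extension of $d_\varphi$ is a proximal distance on $C$ with an induced proximal distance.*

*If $\varphi$ is $\kappa$-admissible, then $d=H_r-L_\Psi$ is such an extension. It is continuous on $C\times C$ and satisfies (7) with $H=H_r$ and the same $\kappa$.*

**Remark 3.1** Unless $r=1$ and $\varphi=\varphi_1$, this distance is not Bregman. Indeed, a Bregman distance is induced by itself, and Theorem 2.1 would give $d=H_r$.

**Remark 3.2** For $r=1$ we use Lindblad's theorem [15]: if $\Phi(X)=\sum_kV_kXV_k^T$ with $\sum_kV_k^TV_k=I$, then $H_1(\Phi(X),\Phi(X'))\le H_1(X,X')$. The map used below sends $Y$ to a direct sum of multiples of the identity. A related "flattening" is used in quantum communication [2].

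**Proof of Theorem 3.1.** Restricting (3) to diagonal matrices shows that (c) implies (b). The proof of items 1 and 2 of Theorem 2.1, carried out on diagonal matrices only, shows that (b) implies (a). It remains to prove the last assertion.

The function $L_g$ is orthogonally invariant. Since $\sum_{k\ge i}w_k=y_i^r$, it equals $\sum_iy_i^rg(x_i/y_i)$ on diagonal matrices. So $d$ is an extension of $d_\varphi$.

Suppose that $(X^j,Y^j)\to(X,Y)$ in $C\times C$. Every subsequence has a further subsequence along which the chosen eigenbases of $Y^j$ converge to an ordered eigenbasis of $Y$. Along it, (12) converges to $L_g(X,Y)$. Thus $d$ is continuous.

The main step is to show that $R=H_r(\cdot,Y)-L_{\varphi_r}(\cdot,Y)$ is convex and nonnegative. For $r=2$, this follows from the formula

$$R(X)=\frac12\sum_{i,j}\Big(1-\frac{\min(y_i,y_j)}{\max(y_i,y_j)}\Big)(X-Y)_{ij}^2.$$

For $r=1$, consider the block diagonal matrix $\Phi(X)=\bigoplus_{k:\,w_k>0}w_kQ_k(X)$. If $P_k$ is the projection onto the first $k$ coordinates, then $\sum_kw_kY^{-1/2}P_kY^{-1/2}=I$. So $\Phi$ has the form required in Remark 3.2. The maps $Q_k$ are linear and $H_1$ is homogeneous of degree one, hence

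$$\begin{aligned}D_R(X,X')&=H_1(X,X')-\sum_kw_kH_1(Q_k(X),Q_k(X'))\\&=H_1(X,X')-H_1(\Phi(X),\Phi(X'))\ge0.\end{aligned}$$

Thus $R$ is convex. Since $R(Y)=0$ and $\nabla R(Y)=0$, it is nonnegative. In both cases we conclude that $d(\cdot,Y)=L_\varphi(\cdot,Y)+R$ is convex.

We now check (8) for $e=L_\Psi$. For every $Z\in\mathbb S^n$,

$$\langle Z,\nabla_1e(X,Y)\rangle=\sum_kw_k\operatorname{tr}\big[Q_k(Z)\,\psi(Q_k(X))\big].\tag{13}$$

If $Z\succeq0$, each term is nonnegative because $\psi\ge0$. Taking $Z=X$, and using (10) and $R\ge0$, we get

$$\langle X,\nabla_1e(X,Y)\rangle\le\kappa L_{\varphi_r}(X,Y)\le\kappa H_r(X,Y).$$

Finally, let $X$ tend to a boundary point of $C$. For $r=1$,

$$\operatorname{tr}\nabla_1d(X,Y)\le\log\det X-\log\det Y\to-\infty.$$

For $r=2$, keeping only the term $k=n$ in (13) gives

$$\langle Y,\nabla_1d(X,Y)\rangle\le\langle Y,X-Y\rangle-y_n^2\operatorname{tr}\psi(Y^{-1/2}XY^{-1/2})\to-\infty,$$

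since $\psi\ge0$ and $\psi(t)\to+\infty$ as $t\downarrow0$. Lemma 2.1 completes the proof. □

The dependence of (12) on $Y$ need not be smooth where eigenvalues of $Y$ coincide. In general, no other construction avoids this.

**Proposition 3.1** *For each $r\in\{1,2\}$ there exist an admissible $C^\infty$ kernel $\varphi$ and a matrix $X\in C$ with the following property. If $d$ is any extension of $d_\varphi$ with $(d,H)\in\mathcal F(C)$ for some $H$, then $d(X,\cdot)$ is not differentiable at $I$ and is not convex on $C$.*

**Proof.** Let $\beta\ge0$ be a nonzero smooth function supported in $[2,3]$. Let $\beta_0$ be smooth and nonincreasing on $[0,\infty)$, with $\beta_0(0)=1$ and $\beta_0=0$ on $[\frac12,\infty)$. Put

$$\psi(t)=\delta\beta(t)+\delta(r-1)\frac{\beta_0(t)}t,\qquad\Psi(t)=\int_1^t\psi(s)\,ds.$$

For small $\delta>0$, the function $\varphi=\varphi_r-\Psi$ is an admissible kernel. Moreover, $\Psi=0$ on $[\frac12,2]$, and $\Psi$ equals a constant $c>0$ on $[3,\infty)$.

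Let $X=\operatorname{Diag}(4,1,\dots,1)$ and $e=H_r-d$. For every unit vector $v$ close to $(1,0,\dots,0)$, we have

$$X_-:=\tfrac34I+3vv^T\preceq X\preceq\tfrac54I+3vv^T=:X_+.$$

Let $W\in\mathbb S^n$ satisfy $Wv=\omega v$, and let $Y=I+\tau W$ with $|\tau|$ small. Since $X_\pm$ commute with $Y$, Definition 2.3 gives $e(X_\pm,Y)=c(1+\tau\omega)^r$. By Theorem 2.1, $e(\cdot,Y)$ is nondecreasing for $\preceq$. Therefore

$$e(X,I+\tau W)=c(1+\tau\omega)^r.$$

Suppose that $d(X,\cdot)$ is differentiable at $I$ or convex, and let $G_0$ be its gradient or a subgradient at $I$. The function $\tau\mapsto d(X,I+\tau W)$ is differentiable at $0$, so in both cases its derivative is $\langle G_0,W\rangle$. Hence $G=\nabla_2H_r(X,I)-G_0$ satisfies $\langle G,W\rangle=cr\omega$ for all such $v$ and $W$.

The choice $W=vv^T$ gives $v^TGv=cr$ on an open subset of the unit sphere, so $G=crI$. The choice $W=I$ gives $\operatorname{tr}G=cr$. This is impossible because $n\ge2$. □

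## 4 Regular extensions

In this section the kernel $\varphi$ is $C^{r+1}$. For $\gamma>0$, let $\sigma_\gamma=\operatorname{sign}(\gamma-1)$, and define the continuous function

$$m(\gamma)=\begin{cases}\sigma_\gamma\psi'(\gamma)=\sigma_\gamma\big(1/\gamma-\varphi''(\gamma)\big)&\text{if }r=1,\\ \psi''(\gamma)=-\varphi'''(\gamma)&\text{if }r=2.\end{cases}$$

Since $\Psi(1)=\Psi'(1)=\Psi''(1)=0$, Taylor's formula reads

$$\Psi(t)=\frac1r\int_0^\infty\sigma_\gamma m(\gamma)\,[\sigma_\gamma(t-\gamma)]_+^r\,d\gamma.\tag{14}$$

For $X,Y\in C$, we put $A_\gamma=\sigma_\gamma(X-\gamma Y)$ and define

$$\hat e(X,Y)=\frac1r\int_0^\infty\sigma_\gamma m(\gamma)\operatorname{tr}\big[(A_\gamma)_+^r\big]\,d\gamma,\qquad\hat d=H_r-\hat e.\tag{15}$$

Here $A_+$ is the positive part of $A$, and $A_+^0$ will denote the orthogonal projection onto its range. By (14), $\hat d$ is an extension of $d_\varphi$.

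The matrix $(A_\gamma)_+$ vanishes for $\gamma$ outside the smallest interval containing $1$ and the spectrum of $Y^{-1/2}XY^{-1/2}$. Also, $A_\gamma$ is invertible for all but finitely many $\gamma$. By dominated convergence, $\hat d$ is therefore $C^1$ on $C\times C$, and

$$\nabla_1\hat e(X,Y)=\int_0^\infty m(\gamma)\,(A_\gamma)_+^{r-1}\,d\gamma.\tag{16}$$

We need two known results. The first is Frenkel's formula [9], which after a change of variable states that

$$\forall X,Y\in C,\quad H_1(X,Y)=\int_0^\infty\operatorname{tr}(A_\gamma)_+\,\frac{d\gamma}\gamma.\tag{17}$$

The second is due to Heinävaara [10, Theorem 1.4]. For $X,Y\in\mathbb S^n$, there is a positive measure $\nu$ on $\mathbb R^2\setminus\{0\}$ such that, for all $p>0$ and $\alpha,\beta\in\mathbb R$,

$$\operatorname{tr}\big[(\alpha X+\beta Y)_+^p\big]=p(p+1)\int(\alpha\xi+\beta\eta)_+^p\,d\nu(\xi,\eta).\tag{18}$$

**Theorem 4.1** *Let $\varphi$ be a $C^{r+1}$ kernel. Then $\hat d$ is a proximal distance on $C$ with an induced proximal distance if and only if $\varphi$ is admissible and $m\ge0$. The latter condition means that, for all $t>0$,*

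$$(t-1)(1-t\varphi''(t))\ge0\quad\text{if }r=1,\qquad\varphi'''(t)\le0\quad\text{if }r=2.$$

*If $\varphi$ is $\kappa$-admissible and $m\ge0$, then $\hat d$ satisfies (7) with $H=H_r$ and the same $\kappa$.*

**Remark 4.1** For $r=1$, formula (17) gives

$$\hat d(X,Y)=\int_0^\infty\varphi''(\gamma)\operatorname{tr}(A_\gamma)_+\,d\gamma.\tag{19}$$

This is the jointly convex divergence of [12]. For this order, integrals of spectral projections such as (16), and the measure $\rho$ used below, appear in [16].

**Remark 4.2** For $r=1$, the conditions hold when $\varphi''(t)=t^{-\beta}$ with $1\le\beta\le2$. This includes the Hellinger kernel and $t-1-\log t$. For $r=2$, they hold for (5). The kernels of Proposition 3.1 are admissible but do not satisfy $m\ge0$.

**Proof of Theorem 4.1.** *Sufficiency.* Suppose that $\varphi$ is $\kappa$-admissible and $m\ge0$. We verify the assumptions of Lemma 2.1. The first inequality in (8) follows from (16).

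For the second, choose $q\in(0,1)$ with $qY\preceq X\preceq q^{-1}Y$. Applying (18) to $qY-X$ and $X-q^{-1}Y$, we see that $\nu$ is carried by the sector $0<q\eta\le\xi\le\eta/q$. Let $\rho$ be the image of $r(r+1)\eta^r\,d\nu$ under $(\xi,\eta)\mapsto\xi/\eta$. It is a finite positive measure on $[q,1/q]$, and

$$\operatorname{tr}\big[(\alpha X+\beta Y)_+^r\big]=\int(\alpha t+\beta)_+^r\,d\rho(t).$$

Consequently, for all $\tau>0$,

$$\hat e(\tau X,Y)=\int\Psi(\tau t)\,d\rho(t),\qquad H_r(X,Y)=\int\varphi_r(t)\,d\rho(t).\tag{20}$$

The first equality follows from (14) and Fubini's theorem. The second follows from (17) if $r=1$, and from $\|A\|^2=\|A_+\|^2+\|(-A)_+\|^2$ if $r=2$. Differentiating at $\tau=1$ and using (10), we obtain

$$\langle X,\nabla_1\hat e(X,Y)\rangle=\int t\psi(t)\,d\rho(t)\le\kappa H_r(X,Y).$$

We turn to the convexity of $\hat d(\cdot,Y)$. For $r=1$ it follows from (19). For $r=2$, the convexity of $\varphi$ gives $M:=\int_1^\infty m(\gamma)\,d\gamma\le\varphi''(1)=1$, and

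$$\begin{aligned}2\hat d(X,Y)={}&(1-M)\|X-Y\|^2+\int_0^1m(\gamma)\|(\gamma Y-X)_+\|^2\,d\gamma\\&+\int_1^\infty m(\gamma)\big[\|X-Y\|^2-\|(X-\gamma Y)_+\|^2\big]\,d\gamma.\end{aligned}\tag{21}$$

The bracket differs from $\|(\gamma Y-X)_+\|^2$ by an affine function of $X$. So every term is convex in $X$.

It remains to examine the boundary. Put $a=\lambda_{\min}(X)$ and $b=\lambda_{\min}(Y)$, and suppose $a<b$. We have $\operatorname{tr}(\gamma Y-X)_+\ge(\gamma b-a)_+$. For $r=2$, (16) thus gives

$$\operatorname{tr}\nabla_1\hat e(X,Y)\ge\int_0^1\psi''(\gamma)(\gamma b-a)_+\,d\gamma=b\,\psi(a/b).$$

Together with $\nabla_1\hat e\succeq0$ for $r=1$, this yields

$$\operatorname{tr}\nabla_1\hat d(X,Y)\le\begin{cases}\log\det X-\log\det Y&\text{if }r=1,\\ \operatorname{tr}X-\operatorname{tr}Y-b\,\psi(a/b)&\text{if }r=2.\end{cases}\tag{22}$$

Both bounds tend to $-\infty$ when $X$ tends to a boundary point. Lemma 2.1 applies.

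*Necessity.* By Theorem 2.1, $\varphi$ is admissible and the matrix (16) is positive semidefinite for all $X,Y\in C$. We test this on $2\times2$ matrices. If $n>2$, we append an identity block to both $X$ and $Y$.

Fix $\gamma_0\ne1$, and write $\gamma_0=1+\sigma a$ with $\sigma=\pm1$ and $a>0$. Take $b>0$ such that $1+\sigma(a+b)>0$, and set

$$Y=\operatorname{Diag}(1,\varepsilon^2),\qquad v=(\sqrt a,\ \varepsilon\sqrt b)^T,\qquad X=Y+\sigma vv^T.$$

The eigenvalues of $Y^{-1/2}XY^{-1/2}$ are $1$ and $1+\sigma(a+b)$. So $X\in C$, and only the values $\gamma=1+\sigma s$ with $0<s<a+b$ contribute to (16). For these,

$$A_\gamma=\begin{pmatrix}a-s&\varepsilon\sqrt{ab}\\ \varepsilon\sqrt{ab}&\varepsilon^2(b-s)\end{pmatrix},\qquad\det A_\gamma=-\varepsilon^2s(a+b-s)<0.$$

Let $\lambda_-<0<\lambda_+$ be the eigenvalues of $A_\gamma$. As $\varepsilon\to0$, we have $\lambda_+\to(a-s)_+$ and $\lambda_-\to-(s-a)_+$, uniformly in $s$. Moreover,

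$$(A_\gamma)_+^{r-1}=\lambda_+^{r-1}\,\frac{A_\gamma-\lambda_-I}{\lambda_+-\lambda_-}.$$

If $r=1$, the $(2,2)$ entry of this matrix lies in $[0,1]$. It tends to $0$ for $s<a$ and to $1$ for $s>a$. Therefore $\int_a^{a+b}m(1+\sigma s)\,ds\ge0$. Dividing by $b$ and letting $b\to0$, we get $m(\gamma_0)\ge0$.

If $r=2$, the $(2,2)$ entry is $\varepsilon^2g_\varepsilon(s)$, where

$$0\le g_\varepsilon(s)=\frac{\lambda_+(b-s)+s(a+b-s)}{\lambda_+-\lambda_-}\ \longrightarrow\ \frac{(a-s)_+(b-s)+s(a+b-s)}{|s-a|}.$$

The convergence is uniform outside each neighborhood of $a$, and the limit behaves like $ab/|s-a|$ near $a$. By Fatou's lemma, the integral of $g_\varepsilon$ over any neighborhood of $a$ tends to $+\infty$, while its integral over the complement stays bounded. If $m(\gamma_0)<0$, it follows that

$$\int_0^{a+b}m(1+\sigma s)g_\varepsilon(s)\,ds\to-\infty,$$

which contradicts the positivity of (16).

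In both cases $m(\gamma_0)\ge0$ for all $\gamma_0\ne1$, and $m(1)\ge0$ by continuity. □

For the logarithmic-quadratic kernel, the integral (15) can be evaluated.

**Proposition 4.1** *Let $r=2$ and let $\varphi$ be the kernel (5). Then $\hat d$ is given by (6) and is real analytic on $C\times C$. It is a proximal distance, and for all $X,Y\in C$ and $Z\in\overline C$,*

$$\langle Z-X,\nabla_1\hat d(X,Y)\rangle\le\tfrac12\|Z-Y\|^2-\tfrac12\|Z-X\|^2-\tfrac{1-2\mu}2\|X-Y\|^2.\tag{23}$$

**Remark 4.3** Inequality (23) is the basic estimate of the logarithmic-quadratic method [4, 5], with the same constants as on the orthant.

**Proof of Proposition 4.1.** We have $m(\gamma)=2\mu/\gamma^3>0$ and $\kappa=2\mu$. By Theorem 4.1, $\hat d$ is a proximal distance and (23) holds for $Z\in C$. It extends to $Z\in\overline C$ by continuity.

By (20), $\hat d(X,Y)=\int\varphi\,d\rho$. Using (18) with $p=2$ and polarization, this becomes

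$$\hat d(X,Y)=\frac{1-\mu}2\|X-Y\|^2+\mu\operatorname{tr}(XY-Y^2)+6\mu\int\eta^2\log(\eta/\xi)\,d\nu.$$

On the sector carrying $\nu$, the variables $\xi$ and $\eta$ are comparable, and all their positive powers are integrable. This justifies the differentiations that follow.

Let $A=Y$, or $A=X+sY$ with $|s|$ small, and correspondingly let $\zeta=\eta$ or $\zeta=\xi+s\eta$. Differentiating (18) at $p=2$ gives

$$\operatorname{tr}(A^2\log A)=6\int\zeta^2\log\zeta\,d\nu+\tfrac56\operatorname{tr}A^2.\tag{24}$$

The divided difference of $(t^2\log t)'$ at $(a,b)$ is $2\ell(a,b)+3$. The standard formula for the Hessian of a trace function therefore gives

$$\frac{d^2}{ds^2}\Big|_{s=0}\operatorname{tr}\big[(X+sY)^2\log(X+sY)\big]=\sum_{i,j}Y_{ij}^2\big(2\ell(x_i,x_j)+3\big).\tag{25}$$

Differentiating (24) twice with respect to $s$, we deduce that

$$\sum_{i,j}Y_{ij}^2\,\ell(x_i,x_j)=6\int\eta^2\log\xi\,d\nu+\tfrac56\operatorname{tr}Y^2.$$

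Subtracting this from (24) with $A=Y$ proves (6). Analyticity follows from (25), since $X\mapsto\operatorname{tr}(X^2\log X)$ is analytic on $C$. □

Definition (15) uses only the eigenvalues of linear combinations of $X$ and $Y$, so it makes sense on other cones. Let $P$ be a homogeneous polynomial on a finite-dimensional real space $V$. It is *hyperbolic* with respect to $\mathbf 1\in V$ if $P(\mathbf 1)>0$ and, for every $x\in V$, all roots of $t\mapsto P(t\mathbf 1-x)$ are real. These roots are the *eigenvalues* of $x$, and $\operatorname{tr}g(x)$ denotes the sum of the values of $g$ at them.

The vectors with positive eigenvalues form an open convex cone $K$, the *hyperbolicity cone*. We assume that it is pointed, or equivalently that only $x=0$ has all its eigenvalues equal to zero. Then $\|x\|^2=\operatorname{tr}x^2$ defines a Euclidean norm [6]. Second-order cones, and more generally all symmetric cones, arise in this way. We let $H_r$ be the Bregman distance of $h_r=\operatorname{tr}\varphi_r$, and define $\hat e$ and $\hat d$ on $K\times K$ by (15).

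**Theorem 4.2** *Let $K$ be a pointed hyperbolicity cone, and let $\varphi$ be a $\kappa$-admissible $C^{r+1}$ kernel with $m\ge0$. Then $(\hat d,H_r)\in\mathcal F(K)$ and (7) holds.*

**Proof.** We use the Helton–Vinnikov theorem [11] in the form of [14]: for any $x,y\in V$, there are real symmetric matrices $X,Y$ such that $\alpha x+\beta y+s\mathbf 1$ and $\alpha X+\beta Y+sI$ have the same eigenvalues for all real $\alpha,\beta,s$.

Statements involving only two vectors thus pass from matrices to $V$. In particular, $N(x)=\operatorname{tr}x_+^r$ is convex, $N(x+z)\ge N(x)$ for $z\in K$, and $h_r$ is strictly convex on $K$. The function $h_r$ is also analytic on $K$, being a contour integral of $\varphi_r$ against the logarithmic derivative of $t\mapsto P(t\mathbf 1-x)$.

For $x,y\in K$ and corresponding $X,Y$, we have

$$H_r(x,y)=H_r(X,Y),\qquad\hat d(\tau x+s\mathbf 1,y)=\hat d(\tau X+sI,Y)\quad(\tau>0,\ s\ge0),\tag{26}$$

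and likewise for $\hat e$. So (17), (19) and (21) hold on $K$. As before, they show that $\hat d(\cdot,y)$ is convex.

To prove that $\hat d(\cdot,y)$ is $C^1$, recall that two finite convex functions on an open convex set are both $C^1$ if their sum is differentiable. For $r=2$, apply this to $N(x)+N(-x)=\|x\|^2$, and differentiate under the integral in (15). For $r=1$, near a given $x$ only the values of $\gamma$ in a compact subinterval of $(0,\infty)$ contribute to (17) and (19). If $c\ge\gamma\varphi''(\gamma)$ on that interval, then $\hat d(\cdot,y)$ and $cH_1(\cdot,y)-\hat d(\cdot,y)$ are convex near $x$, and their sum is smooth.

Each function $x\mapsto\sigma_\gamma N(\sigma_\gamma(x-\gamma y))$ is nondecreasing in the directions of $K$. This gives the first inequality in (8). The second inequality in (8) and the estimate (22) concern derivatives in the directions $x$ and $\mathbf 1$, respectively. They follow from the matrix case by (26). We conclude by Lemma 2.1. □

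For $r=2$, the argument of [3] now gives convergence of the whole sequence of iterates.

**Corollary 4.1** *Let $r=2$, and let $d$ be a proximal distance provided by Theorem 3.1, 4.1 or 4.2 on the corresponding cone $K$, for instance (6). Let $f$ be proper, closed and convex, with $\operatorname{dom}f\cap K\ne\emptyset$. Suppose that $f$ attains its infimum $f_*$ over $\overline K$, and that $\sum_k\lambda_k=\infty$. Then the iterates (2) exist, belong to $K$, and converge to a minimizer. For every minimizer $x^*$ and every $k\ge1$,*

$$f(x^k)-f_*\le\frac{\|x^*-x^0\|^2}{2\sum_{j<k}\lambda_j}.$$

**Proof.** Each subproblem has a solution, because $f$ is bounded below on $\overline K$ and $d(\cdot,x^k)$ is level bounded. The subdifferential sum rule gives $x^{k+1}\in K$ and $-\nabla_1d(x^{k+1},x^k)\in\lambda_k\partial f(x^{k+1})$. Inequality (3) with $H=H_2$ extends by continuity to $z\in\overline K$. Hence

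$$\lambda_k\big(f(x^{k+1})-f_*\big)\le\tfrac12\|x^*-x^k\|^2-\tfrac12\|x^*-x^{k+1}\|^2.$$

The values $f(x^k)$ are nonincreasing, so summation gives the estimate. The sequence is bounded, and by lower semicontinuity its cluster points are minimizers. Taking $x^*$ to be one of them, the nonincreasing sequence $\|x^*-x^k\|$ tends to zero. □

Theorem 4.1 concerns the particular extension $\hat d$, whereas Theorem 2.1 and Proposition 3.1 concern all extensions. We have not determined exactly which admissible kernels have some differentiable extension with an induced proximal distance.
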